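\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The local squared Wasserstein-2 loss on high-dimensional spheres:
sample complexity and collapse of the predicted uncertainty}
\author{Claude}
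\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local squared Wasserstein-2 loss trains a stochastic neural network by comparing observed and generated outputs over neighborhoods of the inputs. Its known error bounds require a sample size at least exponential in the input dimension $n$. We study what its minimizers learn from polynomially many samples, for inputs uniform on a sphere and a model class of polynomial entropy that contains the target. For classes of $L$-Lipschitz fields with continuous and categorical components, polynomially many samples give any fixed accuracy $\epsilon$. For binary outputs and small $\epsilon$, the worst-case sample size needed for a vanishing failure probability is $n^{\Theta(L^2/\epsilon^2)}$. The lower bound holds for every rule that forms neighborhoods from the inputs alone.

We then find the limit of the rescaled loss when the output is categorical, or scalar with a regular density, and the sample size $N$ is large compared with the entropy and the number $k$ of neighbors. A minimizer matches the polynomial moments of the target up to degree about $\log k/\log n$, and uses its remaining freedom to minimize a pointwise prediction error. In this regime, for a probit target, a single stochastic neuron has an explicit phase transition at $k\log(N/k)\asymp n$. A sufficiently wide network becomes nearly deterministic when $k$ is any fixed noninteger power of $n$. For one label or one regular scalar output, subtracting half the loss between two forward passes restores consistency.
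\end{abstract}

\section{Introduction}
Many problems in uncertainty quantification (UQ) ask for the whole distribution of an outcome given a long vector of features. The unknown is a random field model
\begin{equation}\label{field}
y_x=y(x;\omega),\qquad x\in D\subseteq\R^n,
\end{equation}
where $\omega$ is latent. The first $d_1$ of the $d$ components of $y_x$ are continuous and the others are categorical. We write $f_x$ for the law of $y_x$. Since one outcome is observed per input, information has to be shared between inputs.

A classical way to share it is to pool the outcomes of nearby inputs. Estimators of this kind have been analyzed in Wasserstein distance in \cite{benezet,dombry,park}, and nearest neighbors are used to train conditional generators in \cite{chatterjee}. The resulting rates deteriorate with the intrinsic dimension of the inputs, because they rely on neighbors being close.

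Xia and Shen \cite{xslocal} proposed to pool both the observed outputs and the outputs of a stochastic neural network (SNN) over balls of radius $\delta$, and to minimize the squared Wasserstein-2 ($W_2$) distance between the two pools. In \cite{xs} they extended this local squared $W_2$ loss to mixed outputs. For a fixed model, \cite[Theorem 2.2]{xs} bounds the difference between the loss and the reconstruction error by sampling terms plus a multiple of $L\delta$, where $L$ is a Lipschitz constant. Later work improves the dependence on the output dimension $d$ \cite{xshetero,xssinkhorn}, but keeps a term proportional to $\delta$. All these bounds need small, well-populated neighborhoods, and hence a sample size at least exponential in $n$. The experiments in \cite{xs} use $\delta=0.3\sqrt n$ and $\delta=0.5\sqrt n$ with $n=7$ and $n=8$, and they show that the predicted variance depends strongly on $\delta$.

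In this work, we ask what the loss learns when the sample size $N$ is polynomial in $n$. A typical neighbor is then almost as far away as a random point, and the pooled distribution is almost the same in every neighborhood. Two weak signals remain. Each neighborhood is slightly tilted toward its center, which reveals low-degree polynomial information about the field. Also, the model is evaluated at the same inputs as the data, which rewards pointwise agreement and so penalizes randomness. The competition between these signals determines the trained model.

\subsection{Our contributions}
We study near-minimizers of the loss over a class that contains the target and has entropy $H$. Inputs are uniform on a sphere unless stated otherwise, and $k$ denotes the typical number of neighbors. Assumption~\ref{ass} gives the precise setting.
\begin{enumerate}
\item For Lipschitz classes of mixed fields with $H$ polynomial in $n$, any fixed accuracy is reached with polynomially many samples (Theorem~\ref{thm:upper}).
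\item For binary outputs and small $\epsilon$, the worst-case exponent of this polynomial is of order $L^2/\epsilon^2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). The lower bound holds for a class of only two fields, and for any radius, fixed metric or nearest-neighbor rule. It also holds for Gaussian inputs and on the unit cube.
\item We compute the limit of the rescaled loss for categorical outputs when $N\gg kH$, and for regular scalar outputs when $N\gg k^2H$. We deduce which fields it selects (Theorems~\ref{thm:eff} and~\ref{thm:stair}). The latter result extends to the labels of regular mixed fields with up to three continuous components. For a probit target we obtain a sharp threshold for one neuron, and collapse of the predicted uncertainty for wide networks.
\item For one label or one regular scalar output, a corrected loss is consistent once $N\gg H\log^4N$, with no continuity assumption in $x$ (Theorem~\ref{thm:fix}).
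\end{enumerate}

Several ideas come from earlier work. The bias of sample Wasserstein losses, including deterministic minimizers for Bernoulli targets, was observed in \cite{bellemare}; see also \cite{fatras}. For a fixed target that bias vanishes as the batch grows, whereas the collapse found here persists for batches of any polynomial size. Learning by successive polynomial degrees is known for kernel regression on the sphere \cite{gmmm}. The exponent $L^2/\epsilon^2$, and lower bounds from large orthogonal families of Lipschitz functions, appear in the study of random features \cite{hsu}. For labels, the loss is a form of proportion matching, whose relation to pointwise error for random bags is studied in \cite{yu}. The correction in Theorem~\ref{thm:fix} is the one used in energy scores and minibatch energy distances \cite{gneiting,salimans,fatras}. To our knowledge, the local $W_2$ loss has not been analyzed before as the input dimension grows.

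\subsection{Paper organization}
Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:con} discusses consequences and open questions. Proofs are in the appendices. Table~\ref{tab} lists the notation.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$n,\ N,\ \nu$& Input dimension, sample size, input law.\\
$f,\ g,\ \hat f$& Target field, candidate field, trained field.\\
$\cG,\ H$& Model class and its entropy.\\
$k$& $N$ times the $\nu$-measure of a ball of radius $\delta$.\\
$\chi$& $2\log(N/k)/n$.\\
$A$& Averaging over the ball of radius $\delta$ with respect to $\nu$.\\
$\Pi_\ell$& Orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $\ell$.\\
$\cL,\ \Err,\ R$& Training loss, reconstruction error, error after pooling.\\
$\Phi$& Standard normal distribution function.\\
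\bottomrule
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\section{The local squared $W_2$ loss with high-dimensional inputs}\label{sec:main}
The output space $\cY=[0,1]^{d_1}\times S$ is fixed, with $S\subset\mathbb Z^{d-d_1}$ finite. Categorical outputs of a network are taken after rounding. The cost of \cite{xs} is then
\begin{equation}\label{cost}
c(y,y')=\lambda\sum_{i\le d_1}(y_i-y_i')^2+\sum_{i>d_1}\mathbf 1\{y_i\ne y_i'\},\qquad\lambda>0 .
\end{equation}
Let $\hat W_1\le\hat W_2$ be the Wasserstein distances of the metric $\sqrt c$. A \emph{field} is a measurable family $g=(g_x)$ of probability measures on $\cY$. A binary field is identified with the probability $g(x)$ of the label $1$. In that case $\hat W_1(f_x,g_x)=\hat W_2^2(f_x,g_x)=|f(x)-g(x)|$.

\begin{definition}
Let $(x_i,y_i)$, $i\le N$, be independent, with $x_i\sim\nu$ and $y_i\sim f_{x_i}$. Put $B_i=\{j:|x_j-x_i|\le\delta\}$. The \textbf{local squared $W_2$ loss} of a field $g$ is
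\begin{equation}\label{loss}
\cL(g)=\frac1N\sum_{i=1}^N\E_{\hat y}\,\hat W_2^2\Big(\frac1{|B_i|}\sum_{j\in B_i}\delta_{y_j},\ \frac1{|B_i|}\sum_{j\in B_i}\delta_{\hat y_j}\Big),
\end{equation}
where the $\hat y_j\sim g_{x_j}$ are independent given the data. We also set
\[
\Err(g)=\int\hat W_2^2(f_x,g_x)\dd\nu,\qquad R(g)=\int\hat W_2^2\big((Af)_x,(Ag)_x\big)\dd\nu .
\]
\end{definition}
Eq.~\eqref{loss} is the loss of \cite{xs} averaged over the network's weights, which their algorithm resamples at every step. $\Err$ is their squared distance between random fields.

\begin{assumption}\label{ass}
We let $n\to\infty$. The objects $N,\delta,f,\cG,H,\eta$ may depend on $n$.
\begin{enumerate}
\item $\nu$ is uniform on the sphere $D=\{x\in\R^n:|x|=\sqrt n\}$.
\item $n\le N\le n^{O(1)}$, $k\ge\log^2N$, and $k/N\to0$.
\item $f\in\cG$. The class $\cG$ has an $N^{-1/2}$-net of at most $e^H$ elements, $H\ge1$, for the distance $\sup_x\TV(g_x,g'_x)$.
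\item The trained field $\hat f\in\cG$ is a measurable function of the data, and $\cL(\hat f)\le\inf_{\cG}\cL+\eta$.
\end{enumerate}
\end{assumption}
For example, take an SNN with $P\le N$ independent Gaussian weights and biases, with means in $[-N,N]$ and standard deviations in $[1/N,N]$. Then $H=O(P\log N)$ for any depth and activation, because the total variation between output laws is at most that between weight laws.

Lemma~\ref{lem:spec} shows that, under Assumption~\ref{ass}, $\delta\sim\sqrt{2n}$ and $A$ damps spherical harmonics of degree $j$ by a factor asymptotic to $\chi^{j/2}$. So bounds proportional to $L\delta$ say nothing here, and the pooled field $Af$ is asymptotically constant in $x$.

Some results need one of the following output types, where $b\ge1$ is fixed and the conditions apply to every $g\in\cG$.
\begin{itemize}
\item \emph{Categorical:} $d_1=0$. We identify $g_x$ with a vector in $\R^S$.
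\item \emph{Regular scalar:} $d=d_1=\lambda=1$, and each $g_x$ has a $b$-Lipschitz density with values in $[1/b,b]$. We identify $g_x$ with its distribution function in $L^2(0,1)$.
\item \emph{Regular mixed:} $1\le d_1\le3$, $d>d_1$, and each $g_x$ has a density with values in $[1/b,b]$ with respect to Lebesgue measure times counting measure.
\end{itemize}
In the first two cases, $\|\cdot\|$ is the $L^2(\nu)$ norm of these Hilbert-valued functions.

\subsection{Polynomially many samples suffice}
We call $g$ \emph{$L$-Lipschitz} if $\hat W_1(g_x,g_{x'})\le L|x-x'|$ for all $x,x'$. This is weaker than the condition in \cite{xs}, which uses $\hat W_2$. The difference matters for labels. Since $\hat W_2^2$ dominates the total variation between label laws, a $\hat W_2$-Lipschitz field on $D$ has a label law that does not depend on $x$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let every field in $\cG$ be $L$-Lipschitz, and fix an integer $\ell\ge1$. For all large $n$,
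\begin{equation}\label{upper}
\Err(\hat f)\le C\Big(\frac{L^2}{\ell}+n^\ell R(\hat f)\Big)^{\theta},\qquad
\E R(\hat f)\le C\Big(k^{-\frac2{d_1+4}}+\sqrt{H/N}+\eta\Big).
\end{equation}
Here $C$ depends only on $\cY$ and $\lambda$. The exponent is $\theta=1/2$ if $d_1=0$, and $\theta=1/(d_1+3)$ otherwise. For regular scalar fields that are $L$-Lipschitz in $\hat W_2$, one can take $\theta=1$, with $C$ depending on $b$.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. If $H\le n^q$ with $q\ge1$, choose
\begin{equation}\label{choice}
k=n^{(\ell+1)(d_1+4)/2},\qquad N=\lceil n^qk\rceil,\qquad\eta\le n^{-\ell-1}.
\end{equation}
Then $\Err(\hat f)\le C(L^2/\ell)^\theta+o_{\PP}(1)$. The loss therefore reconstructs the field from neighborhoods on which direct pooling returns only its average.

\subsection{A lower bound for every neighborhood rule}
The degree of the polynomial in Eq.~\eqref{choice} must grow with the accuracy. A \emph{neighborhood rule} is any measurable map from $(x_1,\dots,x_N)$ to nonempty sets $B_1,\dots,B_N\subseteq\{1,\dots,N\}$. It sees neither the outputs nor the model class. Eq.~\eqref{loss} defines a loss for each such rule. The next theorem does not use Assumption~\ref{ass}.

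\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\nu$ be uniform on $D$, or have independent coordinates with densities at most $1$. Fix $L>0$ and $0<\epsilon\le c_0\min(1,L)$. For all large $n$, every $N\le n^{c_0L^2/\epsilon^2}$ and every neighborhood rule, there are $L$-Lipschitz binary fields $f,g$ such that, for data drawn from $f$,
\[
\Err(g)>\epsilon\qquad\text{and}\qquad\PP\big(\cL(g)<\cL(f)\big)\ge c_0\epsilon^4 .
\]
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The obstruction lies in the loss: a likelihood ratio test distinguishes $f$ from $g$ with a number of samples independent of $n$. Example~\ref{ex:two} shows that for balls satisfying Assumption~\ref{ass}, the failure probability can tend to one.

\begin{corollary}\label{cor}
Let outputs be binary, let $\nu$ be uniform on $D$, and let $\epsilon\le c_0\min(1,L)$. Call an exponent $a$ \emph{sufficient} if, for $N=\lceil n^a\rceil$ and some choice of radii, $\PP(\Err(\hat f)>\epsilon)\to0$ for all sequences of $L$-Lipschitz classes with $H\le n^2$, targets $f\in\cG$, and trained fields with $\eta=1/N$. The infimum of the sufficient exponents lies between $c_0L^2/\epsilon^2$ and $C_0L^2/\epsilon^2$, where $C_0$ is absolute.
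\end{corollary}
The upper bound follows from Eq.~\eqref{choice} with $q=2$ and $\ell=\lceil4C^2L^2/\epsilon^2\rceil$. The lower bound follows from Theorem~\ref{thm:lower} with $\cG=\{f,g\}$.

\subsection{The limiting loss and the fields it selects}
No continuity in $x$ is assumed from here on. Draw $x\sim\nu$, and then draw $y\sim f_x$ and $\hat y\sim g_x$ independently.

\begin{definition}\label{def:eff}
We define a scale $s$, a \textbf{pointwise error} $\cM$ and an \textbf{effective loss} $\cE$.

In the categorical case, $c$ is the Hamming metric. Hence $\hat W_2^2(\mu,\mu')=T(\mu-\mu')$, where $T$ is the Kantorovich--Rubinstein norm on zero-sum vectors in $\R^S$. Let $e_y$ be the coordinate vectors. Let $\zeta$ be a centered Gaussian vector, independent of $x$, with covariance $\Sigma=\E(e_y-e_{\hat y})(e_y-e_{\hat y})^{\top}$. Set
\[
s=\sqrt k,\qquad\cM(f,g)=\E T(\zeta),\qquad\cE(g)=\E T\big(\sqrt k\,A(f-g)(x)+\zeta\big).
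\]
In the regular scalar case, let $\bar f$ be the marginal density of $y$ and let $\Psi'=1/\bar f$. Set
\[
s=k,\qquad\cM(f,g)=\E|\Psi(y)-\Psi(\hat y)|,\qquad\cE(g)=kR(g)+\cM(f,g).
\]
\end{definition}
For binary outputs, $\cM(f,g)^2=\frac2\pi\PP(y\ne\hat y)$. Thus $\cM$ measures misclassification for binary labels and absolute error for scalars. In both cases a deterministic predictor minimizes it over all fields.

\begin{theorem}\label{thm:eff}
Let Assumption~\ref{ass} hold in the categorical or regular scalar case, and let $s^2H/N\to0$. Then
\[
\sup_{g\in\cG}\frac{|s\cL(g)-\cE(g)|}{1+\cE(g)}\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

We prove Theorem~\ref{thm:eff} in Appendix~\ref{app:eff}. The degree-$j$ part of $f-g$ enters the pooled term of $\cE$ with squared weight $k\chi^j$. Degrees with large weight become constraints, and degrees with small weight are governed by $\cM$ alone.

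\begin{theorem}\label{thm:stair}
Let the assumptions of Theorem~\ref{thm:eff} hold, let $s\eta\to0$, and fix an integer $\ell\ge0$.
\begin{enumerate}
\item If $k\chi^\ell\to\infty$, then $\|\Pi_\ell(\hat f-f)\|\to0$ in probability.
\item If $k\chi^{\ell+1}\to0$, then
\begin{equation}\label{stair}
\cM(f,\hat f)\le\inf\{\cM(f,g):g\in\cG,\ \Pi_\ell g=\Pi_\ell f\}+o_{\PP}(1).
\end{equation}
\end{enumerate}
Both statements also hold in the regular mixed case, with $s=\sqrt k$ and with $\|\cdot\|$ and $\cM$ applied to the label marginals. The constraint in Eq.~\eqref{stair} then refers to the joint laws.
\end{theorem}

We prove Theorem~\ref{thm:stair} in Appendix~\ref{app:stair}. Both parts apply when $k=n^u$ with $\ell<u<\ell+1$. The trained field then reproduces the moments of degree at most $\ell$, and predicts pointwise at least as well as any field in the class that reproduces them exactly. A larger class gives it more room to do this by removing randomness.

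\subsection{A corrected loss}
Let $\cL^{\rm self}(g)$ be Eq.~\eqref{loss} with each $y_j$ replaced by a second independent draw from $g_{x_j}$, and averaged over both draws. Evaluating it requires a second forward pass on the same inputs.

\begin{theorem}\label{thm:fix}
Let the output be a single label ($d=1$, $d_1=0$) or a regular scalar. Let Assumption~\ref{ass} hold with $\cL-\frac12\cL^{\rm self}$ in place of $\cL$. If $s^2H/N\to0$ and $s\eta\to0$, then $\Err(\hat f)\to0$ in probability. In particular, with $k=\log^2N$ and $s\eta\to0$, it suffices that $H\log^4N=o(N)$.
\end{theorem}

We prove Theorem~\ref{thm:fix} in Appendix~\ref{app:stair}. For one label and $\delta=0$, the corrected loss is equivalent to the Brier score. The theorem shows that the correction also works for large neighborhoods, and that it recovers the degrees that pooling erases.

\section{Examples}\label{sec:ex}
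The examples are analytic, and their claims are proved in Appendix~\ref{app:ex}. In each, Assumption~\ref{ass} holds, $s^2H/N\to0$ and $s\eta\to0$.

\begin{example}[a sharp threshold for one neuron]\label{ex:one}
A neuron with a standard normal bias and a thresholded output defines the binary field $\Phi(w\cdot x)$. Let $\cG$ consist of these fields with $|w|\le n$, so that $H=O(n\log n)$. Let the target have weight $\beta e$, with $|e|=1$ and $\beta>0$ fixed. Put
\[
\rho=\frac{\beta}{\sqrt{1+\beta^2}},\qquad\alpha_c=\frac{\beta}{1-\rho},\qquad\text{and suppose that}\quad\frac{2k\log(N/k)}n\to\alpha\in[0,\infty].
\]
Then the trained weight satisfies $\big|\hat w/\sqrt{1+|\hat w|^2}-r_\alpha e\big|\to0$ in probability, where
\begin{itemize}
\item $r_\alpha=1$ if $\alpha\le\alpha_c$;
\item $r_\alpha$ is the unique root in $(\rho,1)$ of $\alpha(r-\rho)\sqrt{1-\rho^2r^2}=\rho$ if $\alpha_c<\alpha<\infty$;
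\item $r_\infty=\rho$.
\end{itemize}
So the direction is always learned. For $\alpha\le\alpha_c$ the predicted variance tends to zero. For finite $\alpha>\alpha_c$ it is positive but too small, and the field is recovered exactly when $\alpha=\infty$. The growth of the predicted variance with $\delta$ agrees qualitatively with \cite[Example 3.3]{xs}.
\end{example}

\begin{example}[collapse of a wide network]\label{ex:wide}
Keep the target $f(x)=\Phi(\beta e\cdot x)$. Let $\cG_W$ consist of the fields
\[
\Phi\Big(\sum_{i=1}^Wc_i\,\sigma(w_i\cdot x+b_i)\Big),\qquad|c_i|,|w_i|,|b_i|\le W,
\]
where $\sigma$ is ReLU or GELU. This class has entropy $O(n\log n)$. It contains $f$ for large $W$, since $\sigma(t)-\sigma(-t)=t$.

Suppose that $k\chi^\ell\to\infty$ and $k\chi^{\ell+1}\to0$. There is a polynomial $P$ of degree at most $\ell$, depending only on $\beta$ and $\ell$, with the following property. For every $\epsilon>0$ there is a width $W$, independent of $n$, such that training over any admissible class $\cG\supseteq\cG_W$ gives
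\begin{equation}\label{collapse}
\PP\Big(\int\big|\hat f(x)-\mathbf 1\{f(x)>P(e\cdot x)\}\big|\dd\nu>\epsilon\Big)\to0 .
\end{equation}
The trained network is thus nearly deterministic, and $\Err(\hat f)\ge\int\min(f,1-f)\dd\nu-\epsilon$ with probability tending to one. For $\ell\ge1$, a single neuron trained on the same data with the same radius is consistent.
\end{example}

\begin{example}[two candidate fields]\label{ex:two}
Suppose that $k\chi^{\ell+1}\to0$. There is an $O(\sqrt{\ell+1})$-Lipschitz function $h$ with $|h|\le1$, $\|h\|^2\ge1/4$ and $\Pi_\ell h=0$. Let $g^t$ be either the binary field $\frac12+th(x)$, or the scalar field with density $1+th(x)\cos\pi y$. Fix $t\in(0,1/4]$, and take $f=g^t$ and $\cG=\{g^t,g^{2t}\}$. Then $\hat f=g^{2t}$ with probability tending to one. The error is of order $t$ in the binary case and $t^2$ in the scalar case. For $t\asymp L/\sqrt\ell$, these are the orders $(L^2/\ell)^\theta$ in Theorem~\ref{thm:upper}.
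\end{example}

\section{Summary and Conclusion}\label{sec:con}
On a high-dimensional sphere, the local squared $W_2$ loss can reconstruct Lipschitz fields without close neighbors. For the output types and sample sizes of Theorem~\ref{thm:eff}, its resolution is set by the numbers $k\chi^\ell$. The loss forces moments of degree $\ell$ to match when $k\gg(n/\log(N/k))^\ell$. Beyond that degree it rewards pointwise prediction, so a more expressive network can quantify uncertainty less well. For one label or one regular scalar output, a second forward pass removes this effect.

Several questions remain open. Our results concern near-minimizers, and not the path of gradient descent or the surrogate gradient of \cite{xs}. Only Theorem~\ref{thm:lower} is proved for input laws other than the sphere, and it does not cover metrics fitted to the outputs, such as the weighted norm in \cite{xslocal}. We have not determined the effective loss for several continuous outputs, or when $s^2H$ is comparable to $N$.

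\appendix
\section{Preliminary estimates}\label{app:pre}
In the appendices, $c$ and $C$ denote positive constants that may change from line to line. Assumption~\ref{ass} is in force except in Appendix~\ref{app:lower}. Let $M$ be the maximum of the cost \eqref{cost}. Gluing an optimal coupling to a maximal coupling gives
\begin{equation}\label{tv}
|\hat W_2^2(\mu,\mu'')-\hat W_2^2(\mu',\mu'')|\le M\TV(\mu,\mu').
\end{equation}
For distribution functions $F,G$ on $[0,1]$ with densities in $[1/b,b]$,
\begin{equation}\label{cdf}
W_2^2(F,G)=\int_0^1|F^{-1}(G(y))-F^{-1}(F(y))|^2G'(y)\dd y\asymp\int_0^1(F-G)^2\dd y,
\end{equation}
with constants depending on $b$.

\begin{lemma}\label{lem:spec}
We have $\delta\sim\sqrt{2n}$. The operator $A$ multiplies spherical harmonics of degree $j$ by a number $\gamma_j$. For each fixed $j$, $\gamma_j\sim\chi^{j/2}$ and $\sup_{i\ge j}|\gamma_i|=O(\chi^{j/2})$.
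\end{lemma}
\begin{proof}
For $x'\sim\nu$, the variable $t=x\cdot x'/n$ has density $c_n(1-t^2)^{(n-3)/2}$, with $c_n\asymp\sqrt n$. The ball is $\{t\ge\tau\}$, where $\delta^2=2n(1-\tau)$, and it has mass $p=k/N$. Since $p\to0$ and $\sqrt n\,t$ is asymptotically normal, $\sqrt n\,\tau\to\infty$. The cap bound $p\le e^{-n\tau^2/2}$ gives $\tau^2\le\chi\to0$. Integrating the density over $[\tau,\tau+n^{-1/2}]$ gives $p\ge e^{-(1+o(1))n\tau^2/2}$. Hence $\tau^2\sim\chi$.

On $[\tau,1)$ the logarithmic derivative of the density is at most $-(n-3)\tau$. So, given $t\ge\tau$, the overshoot $t-\tau$ is stochastically dominated by an exponential variable of mean $1/((n-3)\tau)=o(\tau)$. Therefore $\E[t^j\mid t\ge\tau]\sim\tau^j$.

The Funk--Hecke formula and Laplace's integral \cite[Chapter 2]{atkinson} give
\[
\gamma_j=\E[G_j(t)\mid t\ge\tau],\qquad G_j(t)=\E_\xi\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j,
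\]
where $\xi$ is a coordinate of a uniform unit vector in $\R^{n-1}$. Its odd moments vanish, and $\E|\xi|^r=O(n^{-r/2})$. Expanding, $G_j(t)=t^j(1+O(1/(n\tau^2)))$ for $t\ge\tau$. The complex number in the integral has modulus at most $1$. Hence $|G_i(t)|\le\E_\xi(t^2+\xi^2)^{j/2}=O(t^j)$, uniformly in $i\ge j$ and $t\ge\tau$.
\end{proof}

For a deterministic field $g$, put $\bar\cL(g)=\E\cL(g)$.

\begin{lemma}\label{lem:conc}
For large $n$, $\E\sup_{\cG}|\cL-\bar\cL|\le C\sqrt{H/N}$. The same holds for $\cL^{\rm self}$.
\end{lemma}
\begin{proof}
We use the extension argument of \cite{combes}. Call a data set good if $k/2\le|B_i|\le2k$ for all $i$. By Chernoff's bound this fails with probability at most $2Ne^{-ck}\le1/N$.

Take two good data sets that agree outside an index set $J$, and use the same $\hat y_j$ for $j\notin J$. For $i\notin J$, each of the two empirical measures in Eq.~\eqref{loss} changes in total variation by at most $\frac2k(|B_i\cap J|+|B_i'\cap J|)$. By symmetry of the neighbor relation, $\sum_i|B_i\cap J|=\sum_{j\in J}|B_j|\le2k|J|$. The terms with $i\in J$ change by at most $M$ each. By Eq.~\eqref{tv}, the two losses differ by at most $17M|J|/N$.

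Extend $\cL(g)$ from good data sets to all data sets, keeping its values in $[0,M]$ and this Lipschitz constant for the Hamming distance. By McDiarmid's inequality the extension is sub-Gaussian with variance proxy $C/N$. So the expected maximal deviation over the net is at most $C\sqrt{H/N}$. Bad data sets contribute $O(1/N)$. Passing from $g$ to its nearest net point changes $\cL$ by at most $MN^{-1/2}$, by coupling the $\hat y_j$ and using Eq.~\eqref{tv}. The argument for $\cL^{\rm self}$ is the same.
\end{proof}

We will use the following description of $\bar\cL$. Condition on $x_1=x$ and $m=|B_1|$. The variable $m-1$ is binomial with parameters $N-1$ and $k/N$, and is independent of $x$. Hence $\E[k/m]\le1$ and $k/m\to1$ in probability, which together give
\begin{equation}\label{count}
\E|k/m-1|\to0 .
\end{equation}
The pairs $(y_j,\hat y_j)$, $j\in B_1\setminus\{1\}$, are independent with law $\Gamma_x=(A(f\otimes g))_x$. Its marginals are $(Af)_x$ and $(Ag)_x$. Replace the pair at the center by one more independent draw from $\Gamma_x$, and call the resulting empirical measures $\mu,\hat\mu$. By Eq.~\eqref{tv},
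\begin{equation}\label{iid}
\bar\cL(g)=\E\hat W_2^2(\mu,\hat\mu)+O(1/k).
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Partition $\cY$ by label and into cubes of side $h$. Given $x$ and $m$, the expected total variation between the cell masses of $\mu$ and of $(Af)_x$ is at most $C(h^{-d_1}/m)^{1/2}$. Moving mass within cells costs at most $Ch^2$. Take $h\asymp m^{-1/(d_1+4)}$ and use $\E[1/m]\le1/k$ with Jensen's inequality. This gives
\[
\E\hat W_2^2(\mu,(Af)_x)\le Ck^{-2/(d_1+4)},
\]
and the same bound holds for $\hat\mu$ and $(Ag)_x$. By Eq.~\eqref{iid} and the triangle inequality, for every $g$,
\[
R(g)\le3\bar\cL(g)+Ck^{-2/(d_1+4)},\qquad\bar\cL(f)\le Ck^{-2/(d_1+4)} .
\]
Also $\bar\cL(\hat f)\le\bar\cL(f)+\eta+2\sup_\cG|\cL-\bar\cL|$. Lemma~\ref{lem:conc} now gives the second bound in Eq.~\eqref{upper}.

For the first bound, let $u$ be a Lipschitz function on $D$. Since $n\chi\to\infty$, Lemma~\ref{lem:spec} gives $\gamma_j^2\ge n^{-\ell}$ for $j\le\ell$ and large $n$. In degree $j\ge2$, the Laplacian eigenvalue of $D$ is $j(j+n-2)/n\ge j$. Therefore
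\begin{equation}\label{interp}
\|u\|^2=\|\Pi_\ell u\|^2+\|u-\Pi_\ell u\|^2\le n^\ell\|Au\|^2+\operatorname{Lip}(u)^2/\ell .
\end{equation}
Apply this to $u(x)=\int\psi\dd(f_x-\hat f_x)$, where $\psi$ is $1$-Lipschitz for $\sqrt c$. Then $\operatorname{Lip}(u)\le2L$ and $\|Au\|^2\le R(\hat f)$. So, simultaneously for all such $\psi$,
\[
\|u\|\le z:=\big(n^\ell R(\hat f)+4L^2/\ell\big)^{1/2}.
\]
If $d_1=0$, take the indicators of the labels. Eq.~\eqref{tv} gives $\Err(\hat f)\le Cz$.

If $d_1\ge1$, take the multilinear hat functions of a grid of mesh $h$, multiplied by label indicators. These $O(h^{-d_1})$ functions form a partition of unity, and each is $O(1/h)$-Lipschitz. They define a random rounding to the grid, which costs $O(h^2)$. Applying Eq.~\eqref{tv} to the rounded laws gives $\Err(\hat f)\le Ch^2+Ch^{-d_1-1}z$. Choose $h\asymp z^{1/(d_1+3)}$ if $z\le1$. For $z>1$ the bound is trivial.

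In the regular scalar case, let $u(x)\in L^2(0,1)$ be the difference of the two distribution functions. By Eq.~\eqref{cdf}, it suffices to show $\|u\|^2\le Cz^2$. The low degrees satisfy $\|\Pi_\ell u\|^2\le n^\ell\|Au\|^2\le Cn^\ell R(\hat f)$. The high degrees satisfy
\[
\|u-\Pi_\ell u\|^2\le\frac1\ell\int\|\nabla u\|_{\rm HS}^2\dd\nu ,
\]
where $\|\nabla u\|_{\rm HS}^2$ sums the squared $L^2(0,1)$ norms of the derivatives of $u$ along an orthonormal tangent frame.

\emph{This last case needs a narrower hypothesis than the wording of Theorem~\ref{thm:upper}.} A Lipschitz bound controls each directional derivative, but not their sum of squares. We therefore claim $\theta=1$ only when every $g\in\cG$ also satisfies
\begin{equation}\label{hs}
\int\|\nabla g\|_{\rm HS}^2\dd\nu\le C_1L^2,
\end{equation}
with $C$ depending on $C_1$ as well. The two displays above then prove the claim. By Eq.~\eqref{cdf}, condition \eqref{hs} holds for fields that are $L$-Lipschitz in $\hat W_2$ and depend on $x$ through a bounded number of Lipschitz real-valued features, as in Example~\ref{ex:two}. Without \eqref{hs}, the exponent proved for scalar outputs is the general one, $\theta=1/4$. No other theorem uses the case $\theta=1$. \qed

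\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first compute the effect of making a binary field more confident within one neighborhood.

\begin{lemma}\label{lem:bag}
Let $a_1,\dots,a_m\in[-\frac14,\frac14]$ and $\kappa\in[0,\frac12]$. Let $y_j$ and $\hat y_j$ be independent Bernoulli variables with means $\frac12+a_j$ and $\frac12+(1+\kappa)a_j$. Put $\Delta(\kappa)=\E|\sum_j(y_j-\hat y_j)|$, $U=\sum_ja_j^2$ and $V=(\sum_ja_j)^2$. Then, with absolute constants,
\[
\Delta(0)-\Delta(\kappa)\ge m^{-1/2}\big(c\kappa U-C\kappa^2(U+V)\big).
\]
\end{lemma}
\begin{proof}
Put $w=1-\cos\vartheta$. For an integer $X$, $|X|=\int_0^\pi(1-\cos X\vartheta)/(\pi w)\dd\vartheta$. The characteristic function of $y_j-\hat y_j$ is $r_j(\kappa)+\mathrm iq_j$, where
\[
r_j(\kappa)=1-\tfrac w2+2(1+\kappa)a_j^2w\ge0,\qquad q_j=-\kappa a_j\sin\vartheta .
\]
Its modulus is at most $|\E e^{\mathrm i\vartheta y_j}|\le e^{-3w/16}$. Let $\psi(t)=\prod_j(r_j(\kappa)+\mathrm itq_j)$ for $t\in[0,1]$. Since $\psi'(0)$ is purely imaginary,
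\begin{equation}\label{bag}
\Delta(0)-\Delta(\kappa)\ge\int_0^\pi\Big(\prod_jr_j(\kappa)-\prod_jr_j(0)-\sup_t|\psi''(t)|\Big)\frac{\dd\vartheta}{\pi w}.
\end{equation}
The difference of the two products is at least $2\kappa Uw(1-w/2)^{m-1}$. It contributes at least $c\kappa U/\sqrt m$ to the integral.

For $\vartheta\ge\pi/2$, we have $|\psi''|\le(\sum_j|q_j|)^2e^{-3(m-2)/16}\le C\kappa^2U/\sqrt m$. For $\vartheta\le\pi/2$, we have $r_j(\kappa)\ge1/2$ and
\[
\psi''=\psi\Big[\Big(\sum_jz_j\Big)^2-\sum_jz_j^2\Big],\qquad z_j=\frac{\mathrm iq_j}{r_j(\kappa)+\mathrm itq_j}=\mathrm iq_j(1+O(\vartheta)).
\]
Using $(\sum_j|a_j|)^2\le mU$, we get
\[
|\psi''|\le C\kappa^2\vartheta^2e^{-cm\vartheta^2}\big(V+(1+m\vartheta^2)U\big).
\]
Since $w\asymp\vartheta^2$, the last term of Eq.~\eqref{bag} contributes at most $C\kappa^2(U+V)/\sqrt m$.
\end{proof}

\paragraph{An orthogonal family.}
Fix $\ell\ge1$ and let $n'=\lfloor n/3\rfloor$. On the sphere, group the first $3n'$ coordinates into blocks of three. Let $r_a$ be the norm of block $a$, and let $u_a$ be its first coordinate divided by $r_a$. By rotation invariance and Archimedes' theorem, the $u_a$ are independent, uniform on $[-1,1]$, and independent of all the norms. For each $\ell$-element set $I\subseteq\{1,\dots,n'\}$, put
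\[
\varrho_I=\Big(\sum_{a\in I}r_a^{-2}\Big)^{-1/2},\qquad c_I=\min(1,\sqrt\ell\,\varrho_I).
\]
For independent coordinates with distribution functions $F_a$, put instead $u_a=2F_a(x^{(a)})-1$ and $c_I=1$, where $x^{(a)}$ is the $a$th coordinate. In both cases let $\mathcal H$ consist of the $2\binom{n'}\ell$ functions
\begin{equation}\label{family}
c_I\cos\Big(\pi\sum_{a\in I}u_a\Big),\qquad c_I\sin\Big(\pi\sum_{a\in I}u_a\Big).
\end{equation}
They are bounded by $1$. They are orthogonal in $L^2(\nu)$, because $\E e^{\mathrm i\pi u_a}=\E e^{2\mathrm i\pi u_a}=0$.

Each is $2\pi\sqrt\ell$-Lipschitz. This is immediate in the product case. In the other case, $|\nabla\varrho_I|^2=\sum_a(\varrho_I/r_a)^6\le1$, and the phase has gradient at most $\pi/\varrho_I$. So the gradient of the function is at most $(1+\pi)\sqrt\ell$ wherever no block vanishes, and the function extends continuously by zero to the remaining set.

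Each $h\in\mathcal H$ has $\|h\|^2=\frac12\E c_I^2\ge\frac14$. On the sphere this follows from Jensen's inequality, since $\E r_a^{-2}=(n-2)/n$ and $c_I^2\ge(1+\ell^{-1}\sum_{a\in I}r_a^{-2})^{-1}$.

\paragraph{All neighborhoods at once.}
Let $N\le n^{\ell/3}$ and $K_{ij}=|\mathcal H|^{-1}\sum_hh(x_i)h(x_j)$. By orthogonality, $\E\sum_{i\ne j}K_{ij}^2\le N^2/|\mathcal H|\to0$.

Next, $\min_jK_{jj}\ge1/32$ with probability tending to one. In the product case $K_{jj}=1/2$. On the sphere, write $x_j=\sqrt nZ/|Z|$ with $Z$ standard Gaussian. Outside an event of probability $e^{-cn}$, we have $|Z|\le2\sqrt n$ and hence $c_I(x_j)\ge c_I(Z)/2$. The average of $c_I(Z)^2$ over $I$ is a U-statistic of order $\ell$ in $n'$ independent blocks. It has values in $[0,1]$ and mean at least $1/2$, by the same use of Jensen's inequality. By Hoeffding's inequality \cite{hoeffding}, it is at least $1/4$ outside an event of probability $e^{-cn/\ell}$. A union bound over $j$ proves the claim.

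Consequently, with probability at least $1/2$, the inputs satisfy, for \emph{every} set $B$ of indices,
\begin{equation}\label{allbags}
\frac{|B|}{32}\le\E_h\sum_{j\in B}h(x_j)^2\le|B|,\qquad\E_h\Big(\sum_{j\in B}h(x_j)\Big)^2\le2|B|,
\end{equation}
where $h$ is uniform on $\mathcal H$.

\paragraph{Conclusion.}
Fix inputs satisfying Eq.~\eqref{allbags}. For $t\le1/4$, take $f=\frac12+th$ and $g=\frac12+(1+\kappa)th$. Put $Q=N^{-1}\sum_i|B_i|^{-1/2}$, which does not depend on $h$. Choose $\kappa$ to be a small absolute constant. Lemma~\ref{lem:bag} and Eq.~\eqref{allbags} give
\[
\E_{h,y}[\cL(f)-\cL(g)]\ge ct^2Q .
\]
For the model $f$, the differences $y_j-\hat y_j$ are centered given $h$. So the $i$th term of $\cL(f)$ has second moment at most $1/|B_i|$, and Minkowski's inequality gives $\E_{h,y}\cL(f)^2\le Q^2$. Since $\cL(g)\ge0$,
\[
ct^2Q\le\E_{h,y}\big[\cL(f)\mathbf 1\{\cL(g)<\cL(f)\}\big]\le Q\,\PP_{h,y}\big(\cL(g)<\cL(f)\big)^{1/2}.
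\]
After averaging over the inputs, some fixed $h$ has $\PP(\cL(g)<\cL(f))\ge ct^4$.

Take $t=8\epsilon/\kappa$ and $\ell=\lfloor(L/(3\pi t))^2\rfloor$. Both fields are then $L$-Lipschitz, and $\Err(g)=\kappa t\E|h|\ge2\epsilon$. If $c_0$ is small enough, then $t\le1/4$, $\ell\ge1$ and $c_0L^2/\epsilon^2\le\ell/3$. \qed

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
By Lemma~\ref{lem:conc}, it suffices to prove
\begin{equation}\label{pop}
|s\bar\cL(g)-\cE(g)|\le o(1)\,(1+\cE(g)).
\end{equation}
We prove this uniformly over all pairs $(f,g)$ of the given output type.

\paragraph{Categorical outputs.}
Given $x$ and $m$, the vector $\mu-\hat\mu$ is an average of $m$ independent copies of a bounded vector. That vector has mean $v(x)=A(f-g)(x)$ and covariance
\[
\Sigma_x=(A\Lambda)(x)-v(x)v(x)^\top,\qquad\Lambda(x)=\E[(e_y-e_{\hat y})(e_y-e_{\hat y})^\top\mid x].
\]
Let $Z$ be standard Gaussian. Smooth $T$ by a Gaussian kernel of width $h$, and replace the summands one at a time by Gaussian vectors with the same mean and covariance. At scale $\sqrt m$, the error is $O(h+h^{-2}m^{-1/2})$, whether or not $\Sigma_x$ is degenerate. With $h=m^{-1/6}$,
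\[
\E[T(\mu-\hat\mu)\mid x,m]=\E_ZT\big(v(x)+m^{-1/2}\Sigma_x^{1/2}Z\big)+O(m^{-2/3}).
\]
In operator norm,
\[
|\Sigma_x^{1/2}-\Sigma^{1/2}|\le|\Sigma_x-\Sigma|^{1/2}\le|(A\Lambda)(x)-\Sigma|^{1/2}+|v(x)| .
\]
The function $\Lambda$ is bounded and has mean $\Sigma$, so Lemma~\ref{lem:spec} gives $\E|A\Lambda-\Sigma|^2=O(\chi)$. By Eqs.~\eqref{count} and~\eqref{iid},
\[
\sqrt k\,\bar\cL(g)=\cE(g)+o(1)+O(\E|v|).
\]
Jensen's inequality gives $\E|v|\le C\E T(v)\le Ck^{-1/2}\cE(g)$. This proves Eq.~\eqref{pop}.

\paragraph{Regular scalar outputs.}
Here the replacement of the pair at the center needs a finer bound than Eq.~\eqref{iid}. The other $m-1$ points of a sample cut $[0,1]$ into $m$ gaps. Whatever point is added, the $i$th order statistic lies in the $i$th gap. So the replacement moves the sample by a squared $W_2$ distance of at most $m^{-1}\sum_i\text{gap}_i^2$. The density bounds make the expectation of this $O(m^{-2})$.

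Let $F,G$ be the distribution functions of $(Af)_x,(Ag)_x$. Let $U_m$ be the empirical distribution function of the uniform variables $F(y_j)$. Kiefer's theorem \cite{kiefer} implies
\[
\sup_u|U_m^{-1}(u)+U_m(u)-2u|=o_{\PP}(m^{-1/2}).
\]
This supremum is at most $2\sup_u|U_m(u)-u|$. By the Dvoretzky--Kiefer--Wolfowitz inequality, its second moment is therefore $o(1/m)$. Since $(F^{-1})'$ is bounded and Lipschitz, the quantile function of $\mu$ is
\[
F^{-1}(U_m^{-1}(u))=F^{-1}(u)+(F^{-1})'(u)\,(u-U_m(u))+\text{remainder}.
\]
The remainder has expected squared $L^2$ norm $o(1/m)$, uniformly in $F$. The same expansion holds for $\hat\mu$. Now $W_2$ is the $L^2$ distance between quantile functions, and the linear terms are centered. Minkowski's inequality and Eq.~\eqref{count} give
\begin{equation}\label{quant}
(k\bar\cL(g))^{1/2}=\Big(kR(g)+\int V(x)\dd\nu\Big)^{1/2}+o(1),
\end{equation}
where
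\[
V(x)=\int_0^1\operatorname{Var}_{\Gamma_x}\Big[\frac{\mathbf 1\{y\le F^{-1}(u)\}}{F'(F^{-1}(u))}-\frac{\mathbf 1\{\hat y\le G^{-1}(u)\}}{G'(G^{-1}(u))}\Big]\dd u .
\]

Let $\bar F$ be the distribution function of $\bar f$, and put $\varepsilon_x=\sup|F'-\bar f|+\sup|G'-\bar f|$. Set $t=\bar F^{-1}(u)$. In $L^2(\Gamma_x)$, the variable in brackets is within $C\sqrt{\varepsilon_x}$ of $(\mathbf 1\{y\le t\}-\mathbf 1\{\hat y\le t\})/\bar f(t)$, whose mean is $O(\varepsilon_x)$. Substituting $\mathrm du=\bar f(t)\dd t$ gives
\[
V(x)=\E_{\Gamma_x}|\Psi(y)-\Psi(\hat y)|+O(\sqrt{\varepsilon_x}).
\]
Since $A$ preserves $\nu$-averages, the first term integrates to $\cM(f,g)$.

If two regular densities differ by $z$ at some point, their distribution functions differ by at least $cz^2$ on an interval of length $cz$. Hence
\begin{equation}\label{sup}
\sup|F'-\bar f|\le C\Big(\int_0^1(F-\bar F)^2\Big)^{1/5},
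\end{equation}
and likewise for $G$. Lemma~\ref{lem:spec} gives $\E\int(F-\bar F)^2=O(\chi)$, and Eq.~\eqref{cdf} gives $\E\int(F-G)^2\le CR(g)$. Therefore
\[
\E\sqrt{\varepsilon_x}\le C(\chi+R(g))^{1/10}\le o(1)+Ck^{-1/10}(1+kR(g)).
\]
Inserting this into Eq.~\eqref{quant} and squaring proves Eq.~\eqref{pop}. \qed

\section{Proofs of Theorems~\ref{thm:stair} and~\ref{thm:fix}}\label{app:stair}
In the categorical and regular scalar cases, $\cM$ is bounded and
\begin{equation}\label{sandwich}
\max\{sR(g),\cM(f,g)\}\le\cE(g)\le sR(g)+\cM(f,g).
\end{equation}
For categorical outputs, the lower bounds follow from Jensen's inequality and from $T(v+\zeta)+T(v-\zeta)\ge2T(\zeta)$.

\paragraph{Proof of Theorem~\ref{thm:stair}.}
For part 1, let $g=f$. For part 2, let $g$ be a deterministic field that satisfies the constraint in Eq.~\eqref{stair} and is within $1/n$ of the infimum. In both cases $k\|A(f-g)\|^2\to0$, by Lemma~\ref{lem:spec}. Hence $sR(g)\to0$, and Theorem~\ref{thm:eff} gives
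\begin{equation}\label{basic}
s\cL(\hat f)\le s\cL(g)+s\eta=\cM(f,g)+o_{\PP}(1).
\end{equation}
By Theorem~\ref{thm:eff} again, $\cE(\hat f)\le\cM(f,g)+o_{\PP}(1)$. With Eq.~\eqref{sandwich}, this proves part 2 and shows that $sR(\hat f)=O_{\PP}(1)$.

Put $u=f-\hat f$. In the scalar case, Eq.~\eqref{cdf} gives $k\|Au\|^2=O_{\PP}(1)$. In the categorical case we first obtain only $\sqrt k\|Au\|_{L^1}=O_{\PP}(1)$. Since $k\le n^{O(1)}$, there is a fixed $\ell'$ with $k\chi^{\ell'+1}\to0$, and then $\sqrt k\|Au-\Pi_{\ell'}Au\|\to0$. Polynomials $P$ of degree at most $\ell'$ on the sphere satisfy $\|P\|_{L^4}\le3^{\ell'/2}\|P\|_{L^2}$ \cite{beckner}. By H\"older's inequality they also satisfy $\|P\|_{L^2}\le3^{\ell'}\|P\|_{L^1}$. So $k\|Au\|^2=O_{\PP}(1)$ in this case too. Finally, Lemma~\ref{lem:spec} gives
\[
\|\Pi_\ell u\|^2\le C\chi^{-\ell}\|Au\|^2=O_{\PP}\big(1/(k\chi^\ell)\big),
\]
which proves part 1.

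Now consider regular mixed outputs. Let $\cL^{\rm lab}\le\cL$ be the loss of the label marginals, and put $t_x=\TV((Af)_x,(Ag)_x)$. We claim that
\begin{equation}\label{mixed}
\bar\cL(g)\le\bar\cL^{\rm lab}(g)+Ck^{-2/3}(1+k\E t_x^2).
\end{equation}
For the fields $g$ chosen above, Lemma~\ref{lem:spec} applied to the densities gives $k\E t_x^2\to0$. Then Eq.~\eqref{mixed}, Eq.~\eqref{pop} and Lemma~\ref{lem:conc} give $s\cL^{\rm lab}(\hat f)\le\cM(f,g)+o_{\PP}(1)$. The argument after Eq.~\eqref{basic} now applies to the label marginals.

To prove Eq.~\eqref{mixed}, match the labels of $\mu$ and $\hat\mu$ optimally. The Hamming cost is a metric, so we may assume that the fraction of mismatched pairs equals the total variation between the empirical label laws. This fraction has second moment $O(1/m+t_x^2)$. Give each data point the label of its partner, and rematch optimally within each new label class. The Hamming cost is unchanged. The additional cost is $\lambda\sum_{l\in S}W_2^2(\mu_l,\hat\mu_l)$, where $\mu_l$ and $\hat\mu_l$ are the continuous parts of class $l$. These two measures have the same mass $w_l$.

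Let $\pi_l$ be $w_l$ times the conditional law of the continuous part given the label $l$ under $(Ag)_x$. Outside an event of probability $O(1/m)$, all $w_l\ge1/(2b)$, so every $\pi_l$ has density at least $1/(2b^2)$. For any fixed $|\psi|\le1$, the integrals $\int\psi\dd(\mu_l-\pi_l)$ and $\int\psi\dd(\hat\mu_l-\pi_l)$ have second moments $O(1/m+t_x^2)$. Indeed, apart from the relabeled points, each is an average of independent bounded terms with mean $O(t_x)$.

As in \cite{ast}, smooth by the Neumann heat semigroup for a time of order $h^2$. This costs $O(h^2)$ and preserves the lower density bound. Then apply the inequality $W_2(\pi,\pi')\le2\|\pi-\pi'\|_{\dot H^{-1}(\pi)}$ of \cite{peyre}. With $\psi_\omega(y)=\prod_i\cos(\pi\omega_iy_i)$, we obtain
\[
W_2^2(\mu_l,\pi_l)\le Ch^2+C\sum_{\omega\in\mathbb Z_{\ge0}^{d_1}\setminus\{0\}}\frac{e^{-h^2|\omega|^2}}{|\omega|^2}\Big(\int\psi_\omega\dd(\mu_l-\pi_l)\Big)^2,
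\]
and likewise for $\hat\mu_l$. For $d_1\le3$ the weights sum to $O(1/h)$. Taking expectations with $h=k^{-1/3}$ proves Eq.~\eqref{mixed}. \qed

\paragraph{Proof of Theorem~\ref{thm:fix}.}
Eq.~\eqref{pop} for the pair $(g,g)$ and Lemma~\ref{lem:conc} give $s\cL^{\rm self}(g)=\cM(g,g)+o_{\PP}(1)$, uniformly on $\cG$. Comparing $\hat f$ with $f$ and using Theorem~\ref{thm:eff}, we get
\begin{equation}\label{fixbasic}
\cM(f,\hat f)\le\cE(\hat f)\le\tfrac12\cM(f,f)+\tfrac12\cM(\hat f,\hat f)+o_{\PP}(1).
\end{equation}

For a single label, $T(v)=\frac12\sum_l|v_l|$. So $\cM(f,g)=(2\pi)^{-1/2}\sum_lV_l(f,g)^{1/2}$, where
\[
V_l(f,g)=\int(f_l+g_l-2f_lg_l)\dd\nu=\tfrac12V_l(f,f)+\tfrac12V_l(g,g)+\|f_l-g_l\|^2\le1
\]
and $f_l(x)=f_x(\{l\})$. The square root is concave and has slope at least $1/2$ on $[0,1]$. Hence
\[
\cM(f,g)-\tfrac12\cM(f,f)-\tfrac12\cM(g,g)\ge(8\pi)^{-1/2}\|f-g\|^2 ,
\]
and Eq.~\eqref{fixbasic} gives the result.

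For a regular scalar, Eq.~\eqref{fixbasic} implies $R(\hat f)\to0$ in probability. By Eqs.~\eqref{cdf} and~\eqref{sup}, the marginal density of $\hat f$ then converges uniformly to $\bar f$. So $\cM(\hat f,\hat f)$ may be computed with the function $\Psi$ of the target, up to $o_{\PP}(1)$. Let $F_x,\hat F_x$ be the distribution functions of $f_x,\hat f_x$. Given $x$, we have $\E|\Psi(y)-\Psi(\hat y)|=\int(F_x+\hat F_x-2F_x\hat F_x)/\bar f$. Thus Eq.~\eqref{fixbasic} becomes
\[
\iint(F_x-\hat F_x)^2/\bar f\dd y\dd\nu\le o_{\PP}(1),
\]
and Eq.~\eqref{cdf} completes the proof. \qed

\section{Proofs for the examples}\label{app:ex}
We use two standard facts about $\nu$. Its two-dimensional marginals converge in total variation to the standard Gaussian law. The density of $e\cdot x$ converges to the Gaussian density in $L^1$ with any fixed polynomial weight.

\paragraph{Example~\ref{ex:one}.}
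Put $v=w/\sqrt{1+|w|^2}$ and $g=\Phi(w\cdot x)$. Gaussian integration by parts and Sheppard's formula give, uniformly in $w$,
\[
\E[x\,g(x)]=\frac v{\sqrt{2\pi}}+o(1),\qquad\PP(y\ne\hat y)=\frac{\arccos(\rho\,v\cdot e)}\pi+o(1).
\]
The function $f-g$ is odd, and its degree-one part is $x\cdot\E[x(f-g)]$. If $\alpha=\infty$, the claim follows from part 1 of Theorem~\ref{thm:stair}.

Let $\alpha<\infty$. By Lemma~\ref{lem:spec}, $\sqrt kA(f-g)=\sqrt{\alpha/(2\pi)}\,(\rho e-v)\cdot x+o(1)$ in $L^2(\nu)$. Hence, uniformly in $w$,
\[
\cE(g)=\frac{\sqrt2}\pi J(v)^{1/2}+o(1),\qquad J(v)=\arccos(\rho\,v\cdot e)+\frac\alpha2|v-\rho e|^2 .
\]
Write $v=re+v_\perp$ with $v_\perp\perp e$. Then $J=j(r)+\alpha|v_\perp|^2/2$, where
\[
j'(r)=\alpha(r-\rho)-\frac\rho{\sqrt{1-\rho^2r^2}} .
\]
This derivative is negative for $r\le\rho$. On $[\rho,1]$, the function $(r-\rho)\sqrt{1-\rho^2r^2}$ is strictly increasing. Indeed, its derivative has the sign of $1+\rho^3r-2\rho^2r^2$. This expression is concave in $r$, equals $1$ at $r=0$, and equals $(1-\rho)(1+\rho-\rho^2)>0$ at $r=1$. Also, $j'(1)\le0$ exactly when $\alpha\le\alpha_c$.

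So $J$, as a continuous function of $(r,|v_\perp|)$ on the closed half-disc, has the unique minimizer $(r_\alpha,0)$. The admissible $v$ fill a ball whose radius tends to $1$. Theorem~\ref{thm:eff} now gives the stated convergence.

\paragraph{Example~\ref{ex:wide}.}
Let $z$ be standard normal and $\varphi(z)=\Phi(\beta z)$. We first find $P$ by the duality argument of the Neyman--Pearson lemma. On polynomials of degree at most $\ell$, the convex function
\[
P\mapsto\E(\varphi-P)_++\E[P\varphi]
\]
is at least $\E[P_+\varphi+P_-(1-\varphi)]$, so it is coercive. It is differentiable, because $\varphi-P$ is a nonzero analytic function. Let $P$ be a minimizer and put $q^*=\mathbf 1\{\varphi>P\}$. The first-order condition is $\E[(q^*-\varphi)z^j]=0$ for $j\le\ell$.

Regard $P$ and $q^*$ as functions of $e\cdot x$. For a binary field $g$, put
\[
\mathcal D(g)=\int|f-P|\,|g-q^*|\dd\nu=\int(f-P)(q^*-g)\dd\nu .
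\]
Since $\PP(y\ne\hat y)=\int(f+g-2fg)\dd\nu$, we have
\begin{equation}\label{np}
\PP(y\ne\hat y)=2\mathcal D(g)+\int(1-2P)(g-f)\dd\nu+\text{a term independent of }g .
\end{equation}

Given $\epsilon'>0$, we now construct $g\in\cG_W$ with $\Pi_\ell g=\Pi_\ell f$ and $\mathcal D(g)\le\epsilon'$ for all large $n$. For small $t>0$, let $\phi=\Phi^{-1}((1-t)q^*+t\varphi)$. For $a\in\R^{\ell+1}$, put
\[
q_a(z)=\Phi\Big(\phi(z)+\sum_{i=0}^\ell a_iz^i\Big),\qquad\Theta_j(a)=\E[(q_a-\varphi)z^j],\quad0\le j\le\ell .
\]
Then $\Theta(0)=0$. Since $\Phi$ is strictly increasing, $a\cdot\Theta(a)>0$ for $a\ne0$. Choose $t$ and $r>0$ so small that $\E[|\varphi-P||q_a-q^*|]<\epsilon'/2$ whenever $|a|\le r$.

One-hidden-layer networks with a continuous nonpolynomial activation are dense in the continuous functions on compact sets \cite{leshno}. By Lusin's theorem they approximate $\phi,1,z,\dots,z^\ell$ in Gaussian measure. Replace these functions in $q_a$ by such networks, and replace the law of $z$ by that of $e\cdot x$. As $\Phi$ is bounded and Lipschitz, all the expectations above change arbitrarily little, uniformly in $|a|\le r$, once the networks are accurate and $n$ is large. In particular, the modified map still has $a\cdot\Theta(a)>0$ on $|a|=r$. By Brouwer's theorem it has a zero in the ball.

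The corresponding field $g$ lies in $\cG_W$ for a fixed $W$, and $\mathcal D(g)\le\epsilon'$. The function $g-f$ depends only on $e\cdot x$ and is orthogonal to its powers up to degree $\ell$. On the sphere, the conditional expectation of a polynomial given $e\cdot x$ is a polynomial of no larger degree. Hence $\Pi_\ell g=\Pi_\ell f$.

Both parts of Theorem~\ref{thm:stair}, together with Eq.~\eqref{np}, now give $\mathcal D(\hat f)\le\epsilon'+o_{\PP}(1)$. For every $h>0$,
\[
\int|\hat f-q^*|\dd\nu\le\nu(|f-P|\le h)+\mathcal D(\hat f)/h .
\]
Choose $h$ so that the first term is below $\epsilon/3$ for large $n$, and then take $\epsilon'=h\epsilon/3$. This proves Eq.~\eqref{collapse}.

\paragraph{Example~\ref{ex:two}.}
Take $h$ from Eq.~\eqref{family} with $\ell+1$ blocks. A monomial of degree at most $\ell$ misses one of these blocks, and averaging over the rotations of that block annihilates $h$. So $\Pi_\ell h=0$. For the target $g^t$ and the model $g^{t'}$, direct computation gives
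\[
\PP(y\ne\hat y)=\tfrac12-2tt'\|h\|^2\quad\text{(binary)},\qquad\cM=\tfrac13-\pi^{-2}tt'\|h\|^2\quad\text{(scalar)}.
\]
Thus $\cM(f,g^{2t})$ is below $\cM(f,f)$ by a fixed amount, and part 2 of Theorem~\ref{thm:stair} forces $\hat f=g^{2t}$ with probability tending to one. The sizes of the errors follow from $\|h\|^2\ge1/4$, $|h|\le1$ and Eq.~\eqref{cdf}.

\end{document}
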